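\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tu}{\tilde{\bm u}}
\newcommand{\tb}{\tilde{\bm b}}

\title[The Error Bound for Plug-and-Play Flow Matching]{The Error Bound for Plug-and-Play Flow Matching:\\ A Proof at a Single Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jia et al.\ model plug-and-play image restoration with flow matching (PnP-Flow) by a stochastic differential equation (SDE), and bound the expected error caused by using a learned vector field. We prove their bound, with the same constants, in one chain of inequalities, evaluated at the time when a weighted error is largest. The proof uses no Gr\"onwall lemma, no moment estimate and no derivative of the error. It works path by path and needs none of the boundedness hypotheses. Separately, we show that the accompanying convergence inequality of Jia et al.\ is false as printed, and we give a short proof of a corrected version.
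\end{abstract}

\maketitle

\section{Introduction}
In image restoration one observes
\[
\bm\omega=\mathcal A\bm x+\bm\nu\in\R^m,
\]
where $\mathcal A$ describes the degradation and $\bm\nu$ is noise, and one wants to recover the image $\bm x\in\R^n$. Agreement with the observation is measured by a fidelity term $f$, typically $\frac12\|\mathcal A\bm x-\bm\omega\|^2$. Plug-and-play (PnP) methods \cite{pnp} alternate between decreasing $f$ and applying a denoiser. In PnP-Flow \cite{martin}, the denoiser is built from the vector field of a flow matching model \cite{lipman}.

Since this field is learned, it is natural to ask how its error affects the restored image. Jia, Huang, Wang, Garcia-Cardona, Bertozzi and Wang \cite{jia} answer this question for an SDE model of the iteration. Their main error theorem \cite[Theorem 4.1.4]{jia} controls the expected restoration error by the initial error, the error of the field, and two Lipschitz constants. They prove it by deriving an integral inequality for the expected error and invoking Gr\"onwall's lemma to solve it.

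In this paper we avoid solving an inequality on an interval. We divide the error by its claimed exponential growth factor and look at the one time when the quotient is largest. At that time the same term appears on both sides of the triangle inequality. Cancelling it gives the theorem.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{A Direct Proof of the Error Bound}: We prove \cite[Theorem 4.1.4]{jia} in full from the fact that a continuous function on a compact interval has a maximum; see Section~\ref{sec:error}.
\item \textbf{A Correction to the Convergence Bound}: The second estimate of that paper, \cite[Theorem 4.2.1]{jia}, cannot be proved as stated. We give a counterexample and prove a corrected statement; see Section~\ref{sec:conv}. The error bound does not depend on this part.
\end{itemize}

\subsection{Additional Related Works}
The error bound is a stochastic form of the classical perturbation estimate for ordinary differential equations; see \cite{gronwall,bellman}, \cite[Section I.10]{hnw} and \cite[Theorem 2.1]{howard}. Treating additive noise path by path is standard (see, e.g., \cite{galeati}). Recent bounds for generative SDEs driven by a common Brownian motion, under one-sided Lipschitz conditions, appear in \cite[Lemma A.10]{nemeth} and \cite[Appendix D.2]{sharrock}.

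Our tool is the exponentially weighted maximum norm, which Bielecki \cite{bielecki} introduced for existence proofs; see the survey \cite{cord}. The cancellation we use also proves the scalar Gr\"onwall inequality, and we claim no novelty for the device itself. The common noise and the splitting of the drift difference are as in \cite{jia}. The original proof is elementary, so the saving is modest; Remark~\ref{rem:compare} says exactly which steps disappear.

Convergence of discrete flow-based PnP iterations is a different question, studied in \cite{martin,hurault,li,sommerhoff}.

\subsection{Organization}
Section~\ref{sec:prelim} recalls the algorithm and its SDE model. Section~\ref{sec:theory} contains the assumptions and all proofs, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{PnP-Flow for Image Restoration}
Flow matching trains a network $\tu_t$ to approximate a field $\bm u_t$ whose flow carries Gaussian noise to the image distribution. Given step sizes $\gamma_k$, levels $l_k\uparrow1$ and standard Gaussian vectors $\bm\xi_k$, PnP-Flow with the field $\bm u$ computes
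\[
\bm y_k=(1-l_k)\bm\xi_k+l_k\big(\bm x_k-\gamma_k\nabla f(\bm x_k)\big),\qquad
\bm x_{k+1}=\bm y_k+(1-l_k)\bm u_{l_k}(\bm y_k).
\]

\subsection{The Continuous Model of PnP-Flow}
In \cite{jia}, the iterations with the exact and the learned field are modeled on an interval $[t_0,T]$ by
\begin{equation}\label{eq:sde}
dX_t=\bm b_t(X_t)\,dt+\sigma(t)\,dW_t,\qquad
d\tilde X_t=\tb_t(\tilde X_t)\,dt+\sigma(t)\,dW_t,
\end{equation}
where
\begin{equation}\label{eq:drift}
\bm b_t(x)=-x-\beta(t)\nabla f(x)+\bm u_t(x),\qquad
\tb_t(x)=-x-\beta(t)\nabla f(x)+\tu_t(x).
\end{equation}
Both equations use the same $n$-dimensional Wiener process $W$, whose increments after $t_0$ are independent of the initial values. The deterministic coefficients $\beta$ and $\sigma$ take values in $[0,1)$, are non-increasing, and vanish at $T$. Like the theorems of \cite{jia} considered here, our results are statements about \eqref{eq:sde}.

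\section{Error and Convergence Analysis of PnP-Flow}\label{sec:theory}

\subsection{Error Estimation}\label{sec:error}
The hypotheses of \cite{jia} are the following.

\begin{assumption}\label{a1}
The coefficients are measurable and the initial values have finite second moments. There are constants $C_1,C_2$ with $\|\bm b_t(x)\|+\sigma(t)\le C_1(1+\|x\|)$ and $\|\bm b_t(x)-\bm b_t(y)\|\le C_2\|x-y\|$.
\end{assumption}

\begin{assumption}\label{a2}
The field $\tu$ is bounded and $\|\tu_s(x)-\tu_t(y)\|\le L_u\|x-y\|$. The same holds for $\bm u$.
\end{assumption}

\begin{assumption}\label{a3}
The function $f$ is bounded and twice differentiable, $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla f\|\le M_f$.
\end{assumption}

As usual, a solution of an SDE is a process whose paths are almost surely continuous and satisfy the integrated equation at all times.

\begin{theorem}[{\cite[Theorem 4.1.4]{jia}}]\label{thm:error}
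Let $X,\tilde X$ solve \eqref{eq:sde}, and put $Z_t=X_t-\tilde X_t$ and $\epsilon_0=\|Z_{t_0}\|$. Under Assumptions \ref{a1}--\ref{a3}, for every $t\in[t_0,T]$,
\[
\E[\|Z_t\|]\le C_\epsilon e^{B_\epsilon},
\]
where
\[
C_\epsilon=\epsilon_0+\int_{t_0}^t\E\big[\|\bm u_s(X_s)-\tu_s(X_s)\|\big]\,ds,\qquad
B_\epsilon=\int_{t_0}^t\big(1+\beta(s)L_f+L_u\big)\,ds.
\]
If the initial values are random, $\epsilon_0$ is replaced by its mean in $C_\epsilon$.
\end{theorem}

\begin{proof}
Write $a(s)=1+\beta(s)L_f+L_u$ and $\delta_s=\|\bm u_s(X_s)-\tu_s(X_s)\|$. By \eqref{eq:drift}, $\tb_s$ is $a(s)$-Lipschitz and $\|\bm b_s(X_s)-\tb_s(X_s)\|=\delta_s$. The weight $w(s)=\exp\int_{t_0}^s a$ satisfies $\int_{t_0}^s aw=w(s)-1$.

Fix a sample path, and let the continuous function $\|Z_s\|/w(s)$ attain its maximum $c$ over $[t_0,t]$ at $s=\tau$. Subtracting the two equations \eqref{eq:sde} removes the noise, so
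\[
c\,w(\tau)=\|Z_\tau\|
\le\epsilon_0+\int_{t_0}^\tau\big(\delta_s+a(s)\|Z_s\|\big)\,ds
\le\epsilon_0+\int_{t_0}^t\delta_s\,ds+c\,\big(w(\tau)-1\big).
\]
Cancelling $c\,w(\tau)$ leaves $c\le\epsilon_0+\int_{t_0}^t\delta_s\,ds$. Since $\|Z_t\|\le c\,w(t)=c\,e^{B_\epsilon}$, taking expectations completes the proof.
\end{proof}

\begin{remark}\label{rem:compare}
The standard proofs also begin by subtracting the equations and using the Lipschitz bounds. They then continue in one of three ways.
\begin{enumerate}
\item[(i)] The proof in \cite{jia} applies Gr\"onwall's lemma to $s\mapsto\E[\|Z_s\|]$. This needs a prior estimate showing that the function is integrable. It also needs the lemma, whose usual proof introduces an auxiliary primitive and solves a differential inequality for it.
\item[(ii)] The classical deterministic proof \cite{hnw,howard} solves a differential inequality for $\|Z_s\|$. This function need not be differentiable, so one works with Dini derivatives or almost everywhere.
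\item[(iii)] The usual one-sided Lipschitz proof solves a differential inequality for $\|Z_s\|^2$ and must then return to $\|Z_s\|$. This extra work can give better constants than those in the theorem.
\end{enumerate}
In the proof above, one subtraction replaces these steps. The subtraction is legitimate because a maximum is finite. No function of the solution is differentiated, and the only probabilistic operation is the final expectation, which passes through $\int\delta_s\,ds$ by Tonelli's theorem.
\end{remark}

\begin{remark}
Since $w$ is increasing, the proof gives the almost sure bound
\[
\max_{t_0\le s\le t}\|Z_s\|\le e^{B_\epsilon}\Big(\epsilon_0+\int_{t_0}^t\delta_s\,ds\Big).
\]
Given the two solutions, it uses only the Lipschitz bounds on $\nabla f$ and on $\tu_s$ at each fixed time $s$. It therefore covers the quadratic fidelity term with linear $\mathcal A\neq0$, which Assumption~\ref{a3} excludes.
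\end{remark}

\subsection{Convergence Rates of PnP-Flow}\label{sec:conv}
Following \cite{jia}, in this subsection $X$ denotes the solution with the learned drift $\tb$. Let $\mu$ satisfy
\[
\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\mu\|x-y\|^2 .
\]
The values $\mu=-L_f$, $0$ and $\mu_f$ correspond to the general, convex and strongly convex cases in \cite{jia}. For $\eta>0$ put $B(s)=-1+L_u-\beta(s)\mu+\eta\beta(s)/2$. Then \cite[Theorem 4.2.1]{jia} asserts that Assumptions \ref{a1}--\ref{a3} imply, for every $\eta>0$,
\begin{equation}\label{eq:claim}
\begin{aligned}
\E[\|X_t-X_T\|^2]\le{}&\E[\|X_{t_0}-X_T\|^2]+\int_{t_0}^t\Big(n\sigma^2(s)+\frac{M_f^2\beta(s)}{2\eta}\Big)ds\\
&+2\,\E\Big[\int_{t_0}^tB(s)\|X_s-X_T\|^2ds\Big].
\end{aligned}
\end{equation}
The argument given there also uses the terminal condition
\begin{equation}\label{eq:terminal}
\tb_T(X_T)=0\quad\text{almost surely},
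\end{equation}
which does not follow from the assumptions.

\begin{proposition}\label{prop:false}
Inequality \eqref{eq:claim} can fail under Assumptions \ref{a1}--\ref{a3}, even when \eqref{eq:terminal} holds. Without \eqref{eq:terminal}, it can fail even when $f=0$ and $\beta=0$.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $P$ be the projection onto the closed unit disc. Take $T=t_0+2\pi$, $\sigma=0$ and $\bm u_s(x)=\tu_s(x)=(1+i)P(x)$, so that $L_u=\sqrt2$. Take $f(x)=\int_0^{\operatorname{Re}x}\chi$, where $\chi:\R\to[0,1]$ is smooth, has compact support and equals $1$ on $[-1,1]$. The assumptions hold with $M_f=1$, and we use $\mu=-L_f$. On the unit disc, $\tb_s(x)=ix-\beta(s)$. Hence
\begin{equation}\label{eq:example}
X_s=\int_s^Te^{i(s-r)}\beta(r)\,dr
\end{equation}
is a solution, provided that it stays in the disc. It has $X_T=0$ and satisfies \eqref{eq:terminal}.

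First let $\beta=1/4$ on $[t_0,T)$. Then $X_{t_0+r}=\frac i4(e^{ir}-1)$, which has norm $\frac12\sin\frac r2\le\min\{\frac12,\frac r4\}$ for $0\le r\le2\pi$. Choose $t=t_0+h$ and $\eta=4/h$, so that $2B=1/h+O(1)$ on $[t_0,t]$ as $h\to0$. The left side of \eqref{eq:claim} is $h^2/16+O(h^4)$. For small $h$, the right side is at most
\[
\frac{h^2}{32}+\Big(\frac1h+O(1)\Big)\frac{h^3}{48}=\frac56\cdot\frac{h^2}{16}+O(h^3).
\]
Thus \eqref{eq:claim} fails for some small $h$, which we fix. To make $\beta$ tend to zero continuously, let it decrease linearly from $1/4$ to $0$ on $[T-\rho,T]$. By \eqref{eq:example}, this moves the path by at most $\rho/4$. For small $\rho$ the path stays in the disc and \eqref{eq:claim} still fails.

For the second assertion, keep the same fields and take $f=0$, $\beta=0$ and $X_{t_0+r}=e^{ir}$. At $t=t_0+h$ the left side of \eqref{eq:claim} is $4\sin^2(h/2)$, while the right side is $O(h^3)$.
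\end{proof}

The same examples apply to the accelerated bound \cite[Theorem 5.3.3]{jia}, which reduces to \eqref{eq:claim} when its parameter $\alpha$ is zero. Inequality \eqref{eq:claim} becomes true if we assume \eqref{eq:terminal} and double the term containing $M_f^2$.

\begin{theorem}\label{thm:conv}
Suppose that Assumptions \ref{a1}--\ref{a3} and \eqref{eq:terminal} hold. Then $\sigma=0$ almost everywhere on $[t_0,T]$. Moreover, almost surely, for all $t\in[t_0,T]$ and $\eta>0$,
\[
\|X_t-X_T\|^2\le\|X_{t_0}-X_T\|^2+\int_{t_0}^t\frac{M_f^2\beta(s)}{\eta}\,ds+2\int_{t_0}^tB(s)\|X_s-X_T\|^2ds.
\]
\end{theorem}

\begin{proof}
Since $\beta(T)=0$, condition \eqref{eq:terminal} says that $X_T=\tu_T(X_T)$. Thus $X_T$ is a bounded random variable. Variation of constants gives
\[
X_T-\int_{t_0}^Te^{s-T}\big(\tu_s(X_s)-\beta(s)\nabla f(X_s)\big)ds
=e^{t_0-T}X_{t_0}+\int_{t_0}^Te^{s-T}\sigma(s)\,dW_s.
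\]
The left side is bounded. Given $X_{t_0}$, the right side is Gaussian with covariance $\big(\int_{t_0}^Te^{2(s-T)}\sigma^2(s)\,ds\big)\bm I$. This covariance must vanish, so $\sigma=0$ almost everywhere.

Consequently $Y_s=X_s-X_T$ has absolutely continuous paths, and for almost every $s$,
\[
Y_s'=-Y_s+\big(\tu_s(X_s)-\tu_T(X_T)\big)-\beta(s)\big(\nabla f(X_s)-\nabla f(X_T)\big)-\beta(s)\nabla f(X_T).
\]
Take the inner product with $2Y_s$ and use $2M_f\|Y_s\|\le\eta\|Y_s\|^2+M_f^2/\eta$. This gives
\[
\frac{d}{ds}\|Y_s\|^2\le2B(s)\|Y_s\|^2+\frac{M_f^2\beta(s)}{\eta}.
\]
Integrating from $t_0$ to $t$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The error bound of \cite{jia} follows, with its original constants, from the triangle inequality at one well-chosen time. The accompanying convergence bound needs a terminal condition and a larger constant, and the terminal condition forces the noise to vanish. A limitation is that all these statements concern the SDE model. We have not examined how closely that model follows the discrete iteration.

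\end{document}
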